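# Counting Unskipped Tests Gives the Sample Complexity of Discovering Direct Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The I-decomposability rule of Chen and Bhatia uses marginal independencies among features to skip tests when searching for the direct causes of a model's predictions. We study how much *data* these independencies can save. Consider $k$ binary features with a connected dependence graph, and let $t$ be the number of feature sets that the rule does not skip. We prove that every method needs $\max\{2^{k/2},2^{k/4}\sqrt t\}/O(k)$ samples, even for distributions that are canonical and weakly faithful with an inverse-polynomial margin. We then give a test that attains this bound up to polynomial factors when the graph has bounded treewidth. It attains the bound up to quasi-polynomial factors on every graph when the features have bounded density.

## 1 Introduction

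Predictive models are often audited from records of their inputs and outputs. A basic goal of such an audit is to find the features that directly cause the predictions. Chen and Bhatia (2024) showed that an adjacency search finds these features under an assumption called weak faithfulness. They also introduced the *I-decomposability rule*, which skips a test whenever its features split into two independent groups. They identified two bottlenecks, time and sample size. Their rule can reduce the number of tests exponentially, while in their experiments it leaves sample efficiency about the same.

In this work, we ask how far the second bottleneck can be reduced by any method that knows the same independencies. To illustrate, consider a model that predicts a diagnosis from $k$ binary measurements, and join two measurements by an edge if they are dependent. If this graph is a path, the rule leaves only $O(k^3)$ tests, yet we show that about $2^{k/2}$ samples are needed. If it is a star, the rule leaves exponentially many tests, and about $2^{3k/4}$ samples are needed. Both bounds can be attained, and both are instances of the formula

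$$\max\{2^{k/2},\ 2^{k/4}\sqrt t\,\},$$

where $t$ counts the feature sets that the rule does not skip. Hence, a quantity that describes the running time of one algorithm also limits the sample efficiency of all algorithms.

Many lower bounds in causal discovery count calls to an exact independence oracle; see, e.g., (Korhonen, Fomin, and Parviainen 2024; Franquesa Monés, Zhang, and Uhler 2026). The closest work on sample size is by Canonne et al. (2018), who showed that testing independence given $k$ unrestricted binary variables takes about $2^{6k/7}$ samples. Such tests can be inserted into discovery algorithms (Wadhwa and Dong 2021). To our knowledge, this gives the best previous guarantee for both graphs above.

Other finite-sample results concern greedy Markov boundary search (Gao and Aragam 2021) and poly-forests, where the tests condition on one variable (Gao, Wang, and Aragam 2025). For *deterministic* models, Beretta, Harms, and Koch (2026) showed that selecting $k$ features takes about $2^{k/2}$ samples. The first term of our formula comes from the familiar birthday argument behind that rate. The second term is our main contribution. It arises because, as in Chen and Bhatia's framework, the model may be stochastic.

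Section 2 reviews the background, and Section 3 defines the problem. Section 4 gives the lower bound. Section 5 gives matching algorithms under two alternative assumptions. Section 6 works out examples, and Section 7 concludes. All proofs are in the Appendix.

## 2 Technical Preliminaries

All variables take values in $\{-1,1\}$. Sets of variables are written in bold, and $\chi_{\mathbf S}$ is the product of the variables in $\mathbf S$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. The notations $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

### 2.1 Predictive Graphs and Direct Causes

We follow (Chen and Bhatia 2024). There are $n\ge2$ features $\mathbf X$ and an outcome $Y$. A *predictive graph* is an acyclic directed mixed graph in which every edge at $Y$ has the form $X\to Y$. A distribution is a *P-MAP* of a graph if its independencies are exactly the m-separations of that graph. It is *canonical* if it is a P-MAP of some acyclic directed mixed graph.

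For a positive distribution $\Pr$, a feature is a *direct cause* iff it is dependent on $Y$ given all other features (their Proposition 6). We denote the set of direct causes by $\mathbf C$. Thus $\Pr(Y\mid\mathbf X)=\Pr(Y\mid\mathbf C)$.

### 2.2 Dependence and Independence Tests

We measure dependence by

$$\mathrm{dep}(X,Y\mid\mathbf Z)=\sum_{z}\Pr(z)\,|\mathrm{Cov}(X,Y\mid z)|.$$

This equals twice the total variation distance from $\Pr(z)\Pr(x\mid z)\Pr(y\mid z)$, so it vanishes exactly under conditional independence. It also satisfies

$$|\mathrm{dep}_P-\mathrm{dep}_{P'}|\le 8\,\mathrm{TV}(P,P').\tag{1}$$

To see this, write each summand as $|c-ab/p|$, where $p,a,b,c$ are the expectations of $1,X,Y,XY$ times the indicator of $z$. On the convex region $|a|,|b|\le p$, the four partial derivatives of $c-ab/p$ are at most $1$ in absolute value.

Weak faithfulness requires each direct cause to remain dependent on $Y$ under every conditioning set. With finite data we need a margin.

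**Definition 1.** A distribution is *$\varepsilon$-weakly faithful* if $\mathrm{dep}(X,Y\mid\mathbf Z)\ge\varepsilon$ for all $X\in\mathbf C$ and all $\mathbf Z\subseteq\mathbf X\setminus\{X\}$.

Suppose $\mathbf Z$ has $N$ states. Theorem 1.1 of Canonne et al. (2018) implies that $O(N^{6/7}\varepsilon^{-2})$ samples distinguish $\mathrm{dep}=0$ from $\mathrm{dep}\ge\varepsilon$. It also implies that $\Omega(N^{6/7})$ samples are necessary when $\varepsilon$ is a small constant.

### 2.3 Dependence Graphs and I-Decomposability

A set of features is *I-decomposable* if it can be split into two nonempty independent sets. We record such independencies in an undirected graph.

**Definition 2.** A distribution *respects* a graph $H$ over $\mathbf X$ if any two disjoint feature sets with no edge between them are independent. We call $H$ a *dependence graph*.

Equivalently, $\mathbb E\chi_{\mathbf S}$ is the product of the corresponding expectations over the connected components of $\mathbf S$. The feature distribution therefore has one parameter for each connected set; see (Drton and Richardson 2008).

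A canonical distribution respects the graph that joins its pairwise dependent features. Its I-decomposable sets are exactly the disconnected sets of that graph. We write $G(H,\mathbf C)$ for the predictive graph with a bidirected edge for each edge of $H$ and an edge $X\to Y$ for each $X\in\mathbf C$.

## 3 Sample Complexity for Direct Causes

We give the method $H$ for free, so it spends no data on checking I-decomposability. The difficulty of classifying a feature then depends on the direct causes connected to it.

**Definition 3.** The *cluster* of a feature $X$ is the component containing $X$ in the subgraph of $H$ induced by $\mathbf C\cup\{X\}$.

**Definition 4.** For $k\ge2$ and $0<\varepsilon\le1$, let $\mathcal P(H,k,\varepsilon)$ contain the positive, $\varepsilon$-weakly faithful distributions that respect $H$ and whose clusters have at most $k$ features. Such a distribution is *$\Lambda$-flat* if every state of every connected set $\mathbf K$ with $|\mathbf K|\le k$ has probability at most $\Lambda2^{-|\mathbf K|}$.

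The *sample complexity* of a class is the least $m\ge1$ for which some method returns $\mathbf C$ from $m$ independent samples, with probability at least $2/3$ for every distribution in the class. The method may be randomized and need not use independence tests. The next definition gives the quantity that governs this number.

**Definition 5.** For a connected set $\mathbf K$, let $t(\mathbf K)$ be the number of its nonempty connected subsets, and let

$$\Phi(\mathbf K)=\max\Big\{2^{|\mathbf K|/2},\ 2^{|\mathbf K|/4}\sqrt{t(\mathbf K)}\Big\}.$$

Let $\Phi_k(H)$ be the maximum of $\Phi(\mathbf K)$ over connected sets with $|\mathbf K|\le k$.

To interpret $t(\mathbf K)$, run Chen and Bhatia's search on $\mathbf K$ when all its members are direct causes. With the rule, it tests each member of each connected subset against $Y$, given the rest of that subset. This makes between $t(\mathbf K)$ and $|\mathbf K|\,t(\mathbf K)$ tests. We will need three properties of this count.

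**Proposition 6.** Let $k\ge2$, and let $\mathbf K$ be connected with $|\mathbf K|\le k$.

(a) Each $X\in\mathbf K$ belongs to at least $\max\{|\mathbf K|,\,t(\mathbf K)/k\}$ connected subsets of $\mathbf K$.

(b) For $r\ge1$, at most $k^{2r}t(\mathbf K)$ subsets of $\mathbf K$ have at most $r$ components.

(c) $\Phi_k(H)\le2\sqrt k\,\Phi_{k-1}(H)$.

## 4 A Lower Bound for All Dependence Graphs

Our main result applies to each dependence graph individually.

**Theorem 7.** There is an absolute constant $c_0>0$ such that, for every graph $H$, every $k\ge2$ and every $\varepsilon\le c_0k^{-5}$, the sample complexity of $\mathcal P(H,k,\varepsilon)$ is at least

$$c_0\,\Phi_k(H)/k.$$

The bound remains valid for the subclass of distributions that are $2$-flat, have fewer than $k$ direct causes, and are P-MAPs of $G(H,\mathbf C)$.

That is, the bound holds when both of Chen and Bhatia's assumptions are satisfied. Note that being a P-MAP is a statement about independencies only. We do not require the distribution to be generated by one hidden variable per edge.

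The proof rests on a lower bound for testing independence when $\mathbb E[X\mid\mathbf Z]$ lies in a known space.

**Proposition 8.** There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $s$. Let $|\mathbf Z|=s$ and $N=2^s$, and let $\mathcal A$ be any family of $D\ge s$ subsets of $\mathbf Z$. There are random distributions $P_0,P_1$ over $(\mathbf Z,X,Y)$ with these properties.

(i) Under both, $\mathbf Z$ is uniform and $\mathbb E[X\mid\mathbf Z]\in\mathrm{span}\{\chi_{\mathbf S}:\mathbf S\in\mathcal A\}$.

(ii) Under $P_0$, $\mathrm{dep}(X,Y\mid\mathbf Z)=0$. Under $P_1$, it is at least $c_1/s$ with probability at least $0.99$.

(iii) For $m\le c_1\max\{\sqrt N,N^{1/4}\sqrt D\}$, the two mixture laws of $m$ samples are within total variation distance $0.1$.

The idea is as follows. We multiply the mechanism of $Y$ by an independent random sign at each state of $\mathbf Z$, so only repeated states reveal anything about it. Canonne et al. (2018) hide dependence by matching moments up to order three, independently at each state. Here the states cannot be treated independently, because $\mathbb E[X\mid\mathbf Z]$ has only $D$ parameters and a sample at one state is informative about the others.

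We draw these parameters from a Gaussian distribution and arrange for the two hypotheses to differ only at second order in them. Each repeated state then contributes about $(m/D)^2$ to the relative entropy. There are about $m^2/N$ repeated states, so $m^4$ must be of order $ND^2$.

To obtain Theorem 7, we let $\mathcal A$ contain the conditioning sets that the rule does not skip for $X$.

## 5 Assumptions for Attaining the Lower Bound

We next give two assumptions, either of which makes the lower bound nearly tight. In both cases, we only perform tests that the I-decomposability rule allows. The following consequence of Chen and Bhatia's argument shows that these tests suffice.

**Proposition 9.** Let $\Pr\in\mathcal P(H,k,\varepsilon)$, and consider $\mathrm{dep}(X,Y\mid\mathbf K\setminus\{X\})$ for the connected sets $\mathbf K\ni X$ with $|\mathbf K|\le k$. If $X\in\mathbf C$, all these values are at least $\varepsilon$. Otherwise, at least one is zero.

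Our algorithm returns the features for which all these tests report dependence. There are at most $kn^k$ tests, and they can share data. Taking majorities over $O(k\log n)$ repetitions makes the output correct with probability at least $2/3$. The answers for values strictly between $0$ and $\varepsilon$ do not affect it.

The saving comes from how each test is performed. Let $\mathbf K=\mathbf Z\cup\{X\}$ with $X\notin\mathbf Z$. Call a positive distribution $Q$ over $\mathbf K$ a *reference* if $X$ is uniform and independent of $\mathbf Z$ under $Q$.

**Proposition 10.** Let $N=2^{|\mathbf Z|}$, $\Lambda\ge1$ and $\eta=\varepsilon^2/(32\Lambda)$. Suppose we are given a reference $Q$ and a subspace of $L^2(Q)$ of dimension at most $D$. Suppose the density $h=\Pr(\mathbf K)/Q(\mathbf K)$ is at most $\Lambda$ and is within distance $\eta$ of this subspace. Then

$$O\big(\Lambda^3\varepsilon^{-4}(\sqrt N+N^{1/4}\sqrt D)\log 2N\big)$$

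samples distinguish $\mathrm{dep}(X,Y\mid\mathbf Z)=0$ from $\mathrm{dep}(X,Y\mid\mathbf Z)\ge\varepsilon$ with probability at least $0.9$.

Like the test of Canonne et al. (2018), ours estimates a weighted sum of squared conditional covariances. Their statistic needs four samples in the same state of $\mathbf Z$. Ours needs two, because it estimates the factors that involve only features by projection onto the subspace. Projection kernels were used in a similar way by Robins et al. (2008). It remains to find a subspace of dimension close to $t(\mathbf K)$.

### 5.1 Small Treewidth

The first assumption restricts only the graph.

**Theorem 11.** If every connected set of at most $k$ features induces a subgraph of treewidth at most $w$, then the sample complexity of $\mathcal P(H,k,\varepsilon)$ is at most

$$k^{O(w+1)}\,\varepsilon^{-4}\,\Phi_k(H)\log n.$$

No fixed small subspace contains all the densities, since product distributions alone span all functions. We instead learn the subspace from data, after removing a few features that break $\mathbf K$ into small independent blocks.

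### 5.2 Flatness

The second assumption allows any graph.

**Theorem 12.** For every $H$, the sample complexity of the $\Lambda$-flat distributions in $\mathcal P(H,k,\varepsilon)$ is at most

$$k^{O(\log(2\Lambda/\varepsilon))}\,\Phi_k(H)\log n.$$

Combining Theorems 7, 11 and 12 gives the exponential rate.

**Corollary 13.** Let $k^{-O(1)}\le\varepsilon\le c_0k^{-5}$ and $\log n\le2^{o(k)}$. The sample complexity is $\Phi_k(H)\,2^{\pm o(k)}$ in each of these cases:

(a) the class is $\mathcal P(H,k,\varepsilon)$ and $w=o(k/\log k)$, which includes all forests and planar graphs;

(b) $H$ is arbitrary and the class consists of the $\Lambda$-flat members of $\mathcal P(H,k,\varepsilon)$, where $2\le\Lambda\le2^{o(k/\log k)}$.

Some assumption is needed. We always have $\Phi_k(H)\le2^{3k/4}$, whereas the bound of Canonne et al. carries over to complete graphs.

**Proposition 14.** The sample complexity of $\mathcal P(H,k,\varepsilon)$ is $O(2^{6k/7}\varepsilon^{-2}k\log n)$ for every $H$. It is $\Omega(2^{6k/7}/k^2)$ if $H$ is complete, $n\ge k$ and $\varepsilon\le c_0k^{-5}$.

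## 6 Examples

Table 1 evaluates the bounds for connected graphs with $n=k$ features and margins as in Corollary 13. A *comb* is a path with a leaf attached to each vertex. A *spider* consists of $p$ paths of length $L$ leaving a common center, and has $t=(L+1)^p+pL(L+1)/2$.

| Dependence graph | Unskipped tests | Sample complexity |
|---|---|---|
| Path | $k^{O(1)}$ | $2^{k/2}$ |
| Comb | $2^{k/2}$ | $2^{k/2}$ |
| Spider, $L=3$ | $2^{2k/3}$ | $2^{7k/12}$ |
| Spider, $L=2$ | $3^{k/2}$ | $6^{k/4}\approx2^{0.646k}$ |
| Star | $2^k$ | $2^{3k/4}$ |
| Complete, $2$-flat | $2^k$ | $2^{3k/4}$ |
| Complete | $2^k$ | $2^{6k/7}$ |

*Table 1: Tests and samples. Exponential entries omit factors of $2^{o(k)}$.*

Attaching $\alpha k$ leaves to one end of a path gives $t=2^{\alpha k}k^{O(1)}$. Hence, trees realize every sample exponent between $1/2$ and $3/4$.

The first two rows show where the benefit of skipping ends. Once at most $2^{k/2}$ tests remain, further skipping saves time but does not improve the sample exponent.

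The example that Chen and Bhatia use for their exponential speedup is a path in which every other feature is a direct cause. Its clusters have at most three features, so Theorem 11 gives $O(\varepsilon^{-4}\log n)$ samples. If the direct causes on the same path may be consecutive, the rule still leaves polynomially many tests, but every method needs $\Omega(2^{n/2}/n)$ samples at margin $c_0n^{-5}$.

## 7 Conclusion

We showed that the number of tests left by the I-decomposability rule gives a lower bound on the data needed to discover direct causes, for every dependence graph and every method. The bound has the correct exponential rate under small treewidth or flatness. We have not determined the rate for general graphs when neither assumption holds, nor the optimal dependence on $\varepsilon$ and $\log n$. Other open directions include constant margins and the cost of learning the dependence graph from the same data.

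## A Proofs

### Proof of Proposition 6

Fix one shortest path within $\mathbf K$ between each pair of its vertices.

(a) Growing a connected set from $X$, one vertex at a time, gives $|\mathbf K|$ sets. Now let $\mathbf S$ be any connected subset, and let $U\in\mathbf S$ be closest to $X$. The fixed path from $X$ to $U$ meets $\mathbf S$ only at $U$. Adding it gives a connected set containing $X$, and this set together with $U$ determines $\mathbf S$.

(b) Let $n_r$ be the count, so $n_1=t(\mathbf K)+1\le k^2t(\mathbf K)$. If $\mathbf S$ has exactly $r\ge2$ components, take a closest pair of vertices in different components. By minimality, the interior of their fixed path avoids $\mathbf S$. Adding the path reduces the number of components, and the new set together with the pair determines $\mathbf S$. Hence $n_r\le(1+\binom k2)n_{r-1}\le k^2n_{r-1}$.

(c) Let $|\mathbf K|=k$, and let $\mathbf S\subsetneq\mathbf K$ be connected. Extend a spanning tree of $\mathbf S$ to one of $\mathbf K$. The larger tree has a leaf $U\notin\mathbf S$, so $\mathbf K\setminus\{U\}$ is connected and contains $\mathbf S$. Thus some connected set $\mathbf K'$ of size $k-1$ has $t(\mathbf K)\le1+k\,t(\mathbf K')\le2k\,t(\mathbf K')$. This gives $\Phi(\mathbf K)\le2\sqrt k\,\Phi(\mathbf K')$. ∎

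### Proof of Theorem 7

We use Proposition 8, which is proved next. By Proposition 6(c), it suffices to prove the bound $\Omega(\Phi(\mathbf K)/\sqrt k)$ for each connected $\mathbf K$ with $|\mathbf K|<k$. This is trivial when $|\mathbf K|$ is bounded by a constant, so assume it is large.

Pick $X\in\mathbf K$ and put $\mathbf Z=\mathbf K\setminus\{X\}=\{Z_1,\dots,Z_s\}$. Let

$$\mathcal A=\{\mathbf S\subseteq\mathbf Z:\ \mathbf S\cup\{X\}\text{ is connected}\}.$$

Then $\mathbf Z\in\mathcal A$, and $D=|\mathcal A|\ge\max\{s,t(\mathbf K)/k\}$ by Proposition 6(a).

**Construction.** Put $\beta=1/(64s)$, $\delta=\beta^2/4$ and $\lambda=\frac1{2s}\sum_iZ_i$. Given a sample $(\mathbf Z,X^\circ,Y^\circ)$ from $P_0$ or $P_1$, draw $X$ and $Y$ independently with respective means

$$\beta\chi_{\mathbf Z}+\delta X^\circ\qquad\text{and}\qquad\lambda+\beta\chi_{\mathbf Z}+\delta Y^\circ.\tag{2}$$

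Let the features outside $\mathbf K$ be independent and uniform. Conditioning on them has no effect.

The resulting distribution is positive, and its feature density relative to the uniform distribution is at most $1+2\beta<2$. By property (i), a nonempty set $\mathbf S$ has $\mathbb E\chi_{\mathbf S}\ne0$ only if it is connected and contains $X$. A disconnected set has a component without $X$, so its moment and the product over its components are both zero. Hence the distribution respects $H$.

**Margins.** If $\beta$ and $\delta$ were zero, then $\mathrm{dep}(Z_i,Y\mid\mathbf S)$ would equal $1/(2s)$ for every $\mathbf S$. Our distribution is within total variation distance $2\beta$ of that one. By (1),

$$\mathrm{dep}(Z_i,Y\mid\mathbf S)\ge\frac1{4s}\quad\text{for all }\mathbf S\subseteq\mathbf X\setminus\{Z_i\}.\tag{3}$$

Next condition on any state of $\mathbf S\subsetneq\mathbf Z$. The covariance of $X$ and $Y$ is the covariance of the two expressions in (2). It is therefore within $2\delta$ of

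$$\beta^2+\beta\,\mathrm{Cov}(\chi_{\mathbf Z},\lambda\mid\mathbf S).$$

The last covariance is $\pm1/(2s)=\pm32\beta$ if $\mathbf S$ omits one variable, and is zero otherwise. Hence

$$\mathrm{dep}(X,Y\mid\mathbf S)\ge\beta^2/2\quad\text{for all }\mathbf S\subsetneq\mathbf Z.\tag{4}$$

Finally, $\mathrm{dep}(X,Y\mid\mathbf Z)=\delta^2\,\mathrm{dep}(X^\circ,Y^\circ\mid\mathbf Z)$.

Thus $P_0$ gives $\mathbf C=\mathbf Z$. With probability at least $0.99$, $P_1$ satisfies the bound in (ii) and gives $\mathbf C=\mathbf K$. In both cases the margin is $\Omega(s^{-5})$, which is at least $2\varepsilon$ if $c_0$ is small. All clusters have at most $|\mathbf C|+1\le k$ features.

**Canonicity.** We show that each of these distributions is a limit of P-MAPs in the required subclass. Describe it by a vector $\theta$ that lists the moments $\mathbb E\chi_{\mathbf S}$ of connected sets and the table $\Pr(Y=1\mid\mathbf C)$. By Fourier inversion, every joint probability is a polynomial in $\theta$.

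Every nearby vector defines a positive distribution that respects $H$ and makes $Y$ independent of the other features given $\mathbf C$. Such a distribution satisfies all m-separations of $G(H,\mathbf C)$. This follows from two results of Richardson (2003): the global Markov property is equivalent to the connected-set property for bidirected graphs, and to the ordered local property for acyclic directed mixed graphs. We apply the first to the features and the second with $Y$ last in the order.

Replace each bidirected edge by a hidden binary parent. Almost every parameterization of a discrete DAG is a P-MAP of it (Meek 1995). The observed margin of a positive such parameterization is a P-MAP of $G(H,\mathbf C)$, described by some vector $\theta^*$.

Consider $\theta+\tau(\theta^*-\theta)$. Each independence that is not an m-separation requires some polynomial in $\tau$ to vanish that is nonzero at $\tau=1$. So all but finitely many small $\tau>0$ give P-MAPs. For small $\tau$, they retain the direct causes, the margin $\varepsilon$ and $2$-flatness.

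**Reduction.** Suppose a method succeeds on these P-MAPs with $m$ samples. Its success probability is continuous in the distribution, so it is also at least $2/3$ at their limits. The method therefore returns $X$ with probability at most $1/3$ under $P_0$ and at least $0.66$ under $P_1$. The transformation (2) is the same in both cases, so property (iii) gives

$$m>c_1\max\{\sqrt N,N^{1/4}\sqrt D\}=\Omega(\Phi(\mathbf K)/\sqrt k).\qquad∎$$

### Proof of Proposition 8

Let $\xi_z$ be independent uniform signs, one for each state $z$ of $\mathbf Z$.

First suppose $D\le\sqrt N$. Let $X$ be uniform and independent of $\mathbf Z$. Set $\mathbb E[Y\mid z,x]=\xi_z/2$ under $P_0$ and $x\xi_z/2$ under $P_1$. Properties (i) and (ii) hold. The sample laws agree unless a state of $\mathbf Z$ repeats, which has probability at most $m^2/N$. This proves (iii).

From now on $\sqrt N<D\le N$ and $1\le m\le c_1N^{1/4}\sqrt D$. In particular, we may assume $m\le N/2$.

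**Step 1: An auxiliary function.** Let $u$ be standard normal, with density $\gamma$. We fix a smooth, even, nonconstant function $q:\mathbb R\to[1/2,3/2]$ that equals $1$ outside $[-1,1]$ and satisfies

$$\mathbb E[q(u)-1]=0,\qquad\mathbb E[u^2q(u)(q(u)-1)]=0.\tag{5}$$

To construct it, choose smooth even functions $p_1\ne0$ and $p_2$, supported in $[-1,1]$, with

$$\mathbb Ep_1=\mathbb Ep_2=\mathbb E[u^2p_1]=0,\qquad\mathbb E[u^2p_2]=1.$$

For $\alpha>0$, put $p=p_1+\alpha p_2$ and $q=1-\alpha p/\mathbb E[u^2p^2]$. Since $\mathbb E[u^2p]=\alpha$, both equations in (5) hold. The range condition holds for small $\alpha$.

**Step 2: The distributions.** Define unit vectors $\phi_z=D^{-1/2}(\chi_{\mathbf S}(z))_{\mathbf S\in\mathcal A}$. For uniform $z$, orthogonality of the functions $\chi_{\mathbf S}$ gives

$$\mathbb E_z\langle v,\phi_z\rangle^2=|v|^2/D\quad\text{for all }v\in\mathbb R^D.\tag{6}$$

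For $a\in\mathbb R^D$, write $u_z=\langle a,\phi_z\rangle$ and $\mu_z=u_z/(2s)$. Draw $a$ from the standard Gaussian conditioned on the convex set

$$A=\{a:\ |u_z|\le s\text{ for all }z\}.$$

The complement of $A$ has Gaussian measure at most $2Ne^{-s^2/2}$. For $h\in\{0,1\}$, let $\mathbf Z$ be uniform and set

$$P_h(x,y\mid z)=\tfrac14\big[1+x\mu_z+\tfrac18\,y\,\xi_z\,e_h(x,u_z)\big],$$

where, with $\mu=u/(2s)$,

$$e_0(x,u)=\sqrt{q(u)}\,(1+x\mu),\qquad e_1(x,u)=1+x\mu\,q(u).$$

These probabilities are at least $1/16$, because $|\mu_z|\le1/2$ and $|e_h|\le2$. We have $\mathbb E[X\mid z]=\mu_z$, which proves (i).

The table $P_0(x,y\mid z)$ factorizes. Under $P_1$, the conditional covariance is $\xi_z\mu_z(q(u_z)-1)/8$. The dependence is therefore $J(a)/(16s)$, where

$$J(a)=\mathbb E_z|u_z(q(u_z)-1)|.$$

Under the unconditioned Gaussian, the mean of $J$ is a positive absolute constant. By (6), $J$ is $O(D^{-1/2})$-Lipschitz, so its variance is $O(1/D)$ by the Gaussian Poincaré inequality. Chebyshev's inequality and the bound on the complement of $A$ prove (ii) for large $s$.

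**Step 3: Repeated states.** Group the samples by their state of $\mathbf Z$. Consider a group of $g\le3$ samples with outcomes $o=(x_i,y_i)_{i\le g}$ at a state where $u_z=u$. After averaging over $\xi_z$, its likelihood is

$$L_h(o\mid u)=4^{-g}\Big[\prod_i(1+x_i\mu)+\frac1{64}\sum_{i<i'}y_iy_{i'}\,e_h(x_i,u)\,e_h(x_{i'},u)\prod_{l\ne i,i'}(1+x_l\mu)\Big].$$

On $[-s,s]$, this function is $O(1)$-Lipschitz and at least $16^{-3}$. It does not depend on $h$ when $g=1$. Direct expansion gives

$$e_1(x,u)e_1(x',u)-e_0(x,u)e_0(x',u)=(1-q)+xx'\mu^2q(q-1).$$

The right side is even in $u$, is supported in $[-1,1]$, and has Gaussian mean zero by (5). Put $\psi_o=L_1(o\mid\cdot)-L_0(o\mid\cdot)$. It follows that

$$\mathbb E\psi_o(u)=0\ \text{ for }g\in\{2,3\},\qquad\mathbb E[u\psi_o(u)]=0\ \text{ for }g=2.\tag{7}$$

Now condition on the partition of the sample indices into groups. Suppose it has $n_2$ pairs, $n_3$ triples and no larger group, and put $B=n_2+n_3$. The states of the groups are uniformly random distinct points, independent of $a$. Given the other states, each is uniform on at least $N/2$ points. Hence (6) holds for it as an upper bound, with an extra factor of $2$.

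Let $\mathcal D_0$ contain the states and outcomes of the singleton groups. Its law does not depend on $h$. The posterior $\pi$ of $a$ given $\mathcal D_0$ has density proportional to

$$1_A(a)\,e^{-|a|^2/2}\,\ell(a),\qquad\text{where }\ \ell(a)=\prod_{\text{singletons }i}(1+x_i\mu_{z_i}).$$

Reveal the remaining groups $(z^b,o^b)$ in the order $b=1,\dots,B$. Fix $h$, let $M_h$ be the law of the data, and let $\pi_b$ be the posterior just before group $b$. Given the past and $z^b$, the outcome $o^b$ has law $\mathbb E_{\pi_b}L_h(\cdot\mid u_{z^b})$.

Define a comparison law $M_*$ that generates $\mathcal D_0$ and the states in the same way, but draws $o^b$ from $\mathbb E_\pi L_0(\cdot\mid u_{z^b})$. It does not depend on $h$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and the lower bound on $L_0$ give

$$\mathrm{KL}(M_h\|M_*)\le O(1)\sum_{b,o}\mathbb E\Big[\big((\mathbb E_{\pi_b}-\mathbb E_\pi)L_h(o\mid u_{z^b})\big)^2+\big(\mathbb E_\pi\psi_o(u_{z^b})\big)^2\Big].\tag{8}$$

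The outer expectation is under $M_h$. We bound the two terms separately.

**Step 4: Information from other repeated states.** We use the following transportation inequality (Talagrand 1996; Bobkov and Ledoux 2000). If $\pi$ has a log-concave density relative to the standard Gaussian, then every distribution $\pi'$ has a coupling with $\pi$ such that

$$\mathbb E|a-a'|^2\le2\,\mathrm{KL}(\pi'\|\pi).$$

It applies because $A$ is convex and $\ell$ is a product of affine functions that are positive on $A$.

Couple $\pi_b$ and $\pi$ in this way. The coupling does not depend on $z^b$. The Lipschitz bound on $L_h$ and (6) show that the first term in (8), averaged over $z^b$, is $O(\mathrm{KL}(\pi_b\|\pi)/D)$.

The expectation of $\mathrm{KL}(\pi_b\|\pi)$ is the mutual information between $a$ and the first $b-1$ groups, given $\mathcal D_0$. Their states carry no information about $a$, and each outcome has at most six bits. The first term in (8) therefore has expectation $O(B/D)$.

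**Step 5: Information from singletons.** This step uses higher derivatives of the likelihood, as in the bounds of Bhattacharyya (1946). Write $z=z^b$. Let $j=2$ if group $b$ is a pair, and $j=1$ if it is a triple. By (7), $\psi_o\gamma$ is the $j$th derivative of a smooth function $F$ supported in $[-1,1]$. Moreover, $|F/\gamma|=O(1)$.

Define

$$E=\{a:\ |\langle a-u_z\phi_z,\phi_{z'}\rangle|\le s-1\text{ for all }z'\}.$$

Under the unconditioned Gaussian, each of these inner products is centered normal with variance at most $1$. So $a\notin E$ has prior probability $O(Ne^{-(s-1)^2/2})=O(N^{-2})$.

The set $E$ is a union of lines parallel to $\phi_z$. On each line, the segment $|u_z|\le1$ lies in $A$. Let $\partial$ denote differentiation in direction $\phi_z$. Integrating by parts $j$ times along these segments produces no boundary terms and gives

$$\mathbb E_\pi[1_E\,\psi_o(u_z)]=(-1)^j\,\mathbb E_\pi\Big[1_E\,\frac{F(u_z)}{\gamma(u_z)}\,\frac{\partial^j\ell}{\ell}\Big].$$

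By Jensen's inequality,

$$\mathbb E\big(\mathbb E_\pi\psi_o(u_z)\big)^2\le O(1)\,\mathbb E(\partial^j\ell/\ell)^2+O(N^{-2}),\tag{9}$$

where the expectation on the right is over the joint law of $a$, $\mathcal D_0$ and $z$.

Since the factors of $\ell$ are affine,

$$\frac{\partial\ell}{\ell}=\sum_i\sigma_i,\qquad\frac{\partial^2\ell}{\ell}=\sum_{i\ne i'}\sigma_i\sigma_{i'},\qquad\text{where }\ \sigma_i=\frac{x_i\langle\phi_z,\phi_{z_i}\rangle}{2s(1+x_i\mu_{z_i})}.$$

Given $a$ and the states, the $x_i$ are independent with probabilities $(1+x_i\mu_{z_i})/2$. Hence the $\sigma_i$ are independent with mean zero. They also satisfy $|\sigma_i|\le|\langle\phi_z,\phi_{z_i}\rangle|$.

Expand the squares and apply (6) to one singleton state at a time. We obtain

$$\mathbb E(\partial\ell/\ell)^2\le2m/D,\qquad\mathbb E(\partial^2\ell/\ell)^2\le8m^2/D^2.$$

Since $D\le N$, the left side of (9) is $O((m/D)^j)$.

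**Step 6: Summation.** Substituting into (8) gives, for both values of $h$,

$$\mathrm{KL}(M_h\|M_*)=O\Big(\frac{B^2}D+\frac{n_2m^2}{D^2}+\frac{n_3m}D\Big).$$

By Pinsker's inequality and the triangle inequality,

$$\mathrm{TV}(M_0,M_1)=O\Big(\frac B{\sqrt D}+\frac{m\sqrt{n_2}}D+\sqrt{\frac{n_3m}D}\Big).$$

The partition has the same law under both hypotheses. We have $\mathbb En_2\le\mathbb EB\le m^2/N$ and $\mathbb En_3\le m^3/N^2$. A group of four or more occurs with probability at most $m^4/N^3$. Averaging over partitions bounds the distance between the sample laws by

$$O\Big(\frac{m^2}{N\sqrt D}+\frac{m^2}{D\sqrt N}+\frac{m^4}{N^3}\Big).$$

Since $D\le N$ and $m^2\le c_1^2D\sqrt N$, this is $O(c_1^2)$. A small enough $c_1$ gives (iii). ∎

### Proof of Proposition 9

The first claim is Definition 1. For the second, let $\mathbf K$ be the cluster of $X\notin\mathbf C$, and put $\mathbf Z=\mathbf K\setminus\{X\}$ and $\mathbf W=\mathbf C\setminus\mathbf K$. No edge joins $\mathbf K$ to $\mathbf W$, so they are independent. Since $\mathbf C=\mathbf Z\cup\mathbf W$,

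$$\Pr(y\mid x,z)=\sum_{\mathbf w}\Pr(y\mid z,\mathbf w)\Pr(\mathbf w),$$

which does not depend on $x$. ∎

### Proof of Proposition 10

We work in $L^2(Q)$ over the states of $\mathbf Z$. For $U\in\{1,X,Y,XY\}$, define

$$f_U(z)=\mathbb E[U\,1\{\mathbf Z=z\}]/Q(z).$$

Then $h(z,x)=f_1(z)+xf_X(z)$ and $|f_U|\le\Lambda$.

Write each member of the given subspace as $v_1(z)+xv_2(z)$, and let $V$ be the span of all these functions $v_1,v_2$. Then $\dim V\le2D$, and both $f_1$ and $f_X$ are within $\eta$ of $V$. Let $\Pi$ be the orthogonal projection onto $V$. Its kernel is $\Gamma(z,z')=\sum_ie_i(z)e_i(z')$, where the $e_i$ form an orthonormal basis of $V$.

From a batch of $M$ samples, define

$$\hat f_U(z)=\frac1M\sum_jU_j\,\Gamma(z,z_j)\quad\text{for }U\in\{1,X\},$$

$$\hat f_U(z)=\frac1M\sum_jU_j\,\frac{1\{z_j=z\}}{Q(z)}\quad\text{for }U\in\{Y,XY\}.$$

Their means are $\Pi f_U$ and $f_U$, respectively. The inner product $\langle\hat f_U,v\rangle$ is an average of terms $U_j(\Pi v)(z_j)$ or $U_jv(z_j)$. In both cases,

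$$\mathrm{Var}\langle\hat f_U,v\rangle\le\Lambda\|v\|^2/M.\tag{10}$$

For $U\in\{1,X\}$, we also have $\mathrm{Var}\,\hat f_U(z)\le\Lambda\Gamma(z,z)/M$.

**Discarding states.** Let $\Omega_1=\{z:\Gamma(z,z)\le8\Lambda D/\varepsilon\}$ and $\rho^2=8\Lambda^2D/(\varepsilon M)$. Since $\mathbb E_Q\Gamma(z,z)\le2D$, we have $\Pr(\mathbf Z\notin\Omega_1)\le\varepsilon/4$.

Take pointwise medians over $O(\log2N)$ batches. With probability $0.99$, they estimate $\Pi f_1$ and $\Pi f_X$ within $2\rho$ everywhere on $\Omega_1$. Fix batches for which this holds. Let $\Omega_0\subseteq\Omega_1$ contain the states where both medians have absolute value at most $\Lambda+1+2\rho$. For a fresh batch,

$$\mathbb E\hat f_U(z)^2=O(\Lambda^2+\rho^2)\quad\text{for }z\in\Omega_0,\ U\in\{1,X\}.\tag{11}$$

At each state of $\Omega_1\setminus\Omega_0$, one of $f_1,f_X$ differs from its projection by more than $1$. These states have probability at most $2\Lambda\eta^2\le\varepsilon/4$. Hence $\Pr(\mathbf Z\notin\Omega_0)\le\varepsilon/2$.

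**The mean.** Let $\kappa(z)=\mathrm{Cov}(X,Y\mid z)$ and

$$g=1_{\Omega_0}(f_1f_{XY}-f_Xf_Y)=1_{\Omega_0}f_1^2\kappa.$$

If the dependence is zero, then $g=0$. If it is at least $\varepsilon$, then $|\kappa|\le1$ gives

$$\varepsilon/2\le\mathbb E_Q[1_{\Omega_0}f_1|\kappa|]\le\mathbb E_Q\sqrt{|g|}\le\|g\|^{1/2}.$$

Using four fresh batches, form $\hat g=1_{\Omega_0}(\hat f_1\hat f_{XY}-\hat f_X\hat f_Y)$. Its mean $\bar g$ satisfies $\|\bar g-g\|\le2\Lambda\eta=\varepsilon^2/16$. Put $\nu=\varepsilon^4/256$. Then $\|\bar g\|^2\le\nu$ in the independent case, and $\|\bar g\|^2\ge9\nu$ in the dependent case.

Let $\hat g'$ be an independent copy of $\hat g$. The test reports dependence iff $T=\langle\hat g,\hat g'\rangle>4\nu$. Note that $\mathbb ET=\|\bar g\|^2$.

**The variance.** Let $v$ be supported in $\Omega_0$. Conditioning on $\hat f_X$ and applying (10) twice gives

$$\mathrm{Var}\langle\hat f_X\hat f_Y,v\rangle\le\frac\Lambda M\,\mathbb E\|\hat f_Xv\|^2+\frac\Lambda M\|f_Yv\|^2.$$

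The same argument applies to $\hat f_1\hat f_{XY}$. By (11), the covariance operator $\Sigma$ of $\hat g$ has norm

$$\tau=O\Big(\frac{\Lambda^3}M+\frac{\Lambda^3D}{\varepsilon M^2}\Big).$$

Therefore

$$\mathrm{Var}\,T=2\langle\bar g,\Sigma\bar g\rangle+\mathrm{tr}\,\Sigma^2\le2\tau\|\bar g\|^2+N\tau^2.$$

Take $M$ to be a large constant times $\Lambda^3\varepsilon^{-4}(\sqrt N+N^{1/4}\sqrt D)$, so that $\tau\sqrt N\le\nu/100$. Chebyshev's inequality bounds the error probability by $0.01$ in both cases. ∎

### Proof of Theorem 11

By Proposition 9 and the discussion after it, it suffices to perform one test, with success probability at least $0.8$, from $k^{O(w+1)}\varepsilon^{-4}\Phi(\mathbf K)$ samples. We construct the reference and the subspace required by Proposition 10.

**The reference.** A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half its size (Robertson and Seymour 1986). Apply this in three rounds, to the components larger than $|\mathbf K|/2$, $|\mathbf K|/4$ and $|\mathbf K|/8$. Also remove $X$.

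The removed set $\mathbf R$ has size $r\le11(w+1)+1$. The remaining components $\mathbf B_i$, which we call blocks, have size at most $b=|\mathbf K|/8$. They are mutually independent. Let $P_i$ be their distributions, and put

$$\Lambda=2^{r+2},\qquad\eta=\frac{\varepsilon^2}{32\Lambda},\qquad\zeta=\frac\eta{4k^22^{r+b}}.$$

From $O(k^22^b/\zeta^2)$ samples, the empirical distributions $\tilde P_i$ satisfy $\|\tilde P_i-P_i\|_1\le\zeta$ for all $i$ with probability $0.99$. This cost is within our budget because $2^{3b}\le\Phi(\mathbf K)$. Assume these bounds hold.

Let $Q_i$ be the mixture of $\tilde P_i$, with weight $1-1/k$, and the uniform distribution. Then $Q_i\ge2^{-b}/k$. Since $\zeta\le2^{-b}/k$, we also have $Q_i\ge(1-1/k)P_i$. Thus, over any collection of blocks, $\prod P_i\le4\prod Q_i$.

Let $Q$ be the product of the $Q_i$ and the uniform distribution on $\mathbf R$. It is a reference, and $h\le\Lambda$.

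**The subspace.** For $\mathbf S\subseteq\mathbf K$, let $\mathbf S^i$ be the union of those components of $\mathbf S$ that lie inside $\mathbf B_i$. This set depends only on $\mathbf S\cap(\mathbf R\cup\mathbf B_i)$. Let $m_i(\mathbf S)$ and $\tilde m_i(\mathbf S)$ be the expectations of $\chi_{\mathbf S^i}$ under $P_i$ and $\tilde P_i$. Since $\Pr$ respects $H$,

$$\langle h,\chi_{\mathbf S}\rangle=m_i(\mathbf S)\,\langle h,\chi_{\mathbf S\setminus\mathbf S^i}\rangle.$$

Define

$$V_i=\{f:\ \langle f,\chi_{\mathbf S}\rangle=\tilde m_i(\mathbf S)\,\langle f,\chi_{\mathbf S\setminus\mathbf S^i}\rangle\text{ for all }\mathbf S\},\qquad V=\bigcap_iV_i.$$

A member of $V$ is determined by its inner products with those $\chi_{\mathbf S}$ for which every component of $\mathbf S$ meets $\mathbf R$. Such sets have at most $r$ components. By Proposition 6(b), $\dim V\le k^{2r}t(\mathbf K)$.

**Distance to each $V_i$.** Define $h_i$ by

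$$\langle h_i,\chi_{\mathbf S}\rangle=\tilde m_i(\mathbf S)\,\langle h,\chi_{\mathbf S\setminus\mathbf S^i}\rangle\quad\text{for all }\mathbf S.$$

Then $h_i\in V_i$, since $\mathbf S\setminus\mathbf S^i$ has no component inside $\mathbf B_i$. Let $v$ be a state of $\mathbf R\cup\mathbf B_i$, and let $v'$ be a state of the other blocks. Fourier inversion gives

$$(h-h_i)(v,v')\,Q(v,v')=2^{-|\mathbf R\cup\mathbf B_i|}\sum_{\mathbf S\subseteq\mathbf R\cup\mathbf B_i}\chi_{\mathbf S}(v)\,\big(m_i(\mathbf S)-\tilde m_i(\mathbf S)\big)\,\mathbb E[\chi_{\mathbf S\setminus\mathbf S^i}1_{v'}].$$

The right side has absolute value at most $\zeta\Pr(v')\le4\zeta Q(v')$. Since $Q(v)\ge2^{-r-b}/k$, we obtain $|h-h_i|\le\eta/k$ everywhere.

**Distance to $V$.** The space $L^2(Q)$ is the orthogonal sum, over $\mathbf T\subseteq\mathbf R$, of the spaces $\chi_{\mathbf T}\otimes\bigotimes_jL^2(Q_j)$. The orthogonal complement of $V_i$ is spanned by the functions

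$$\chi_{\mathbf S}-\tilde m_i(\mathbf S)\chi_{\mathbf S\setminus\mathbf S^i}.$$

Each is the product of $\chi_{\mathbf S\cap\mathbf R}$, a function of block $i$, and a parity of the other blocks. That parity can be chosen freely without changing the other two factors. Hence the projection onto $V_i$ preserves each summand and acts there only on the $i$th tensor factor.

These projections therefore commute, and their product is the projection onto $V$. It follows that

$$\mathrm{dist}(h,V)\le\sum_i\mathrm{dist}(h,V_i)\le\eta.$$

Applying Proposition 10 to fresh samples gives the claimed cost. ∎

### Proof of Theorem 12

Again it suffices to perform one test on a connected set $\mathbf K$. Let $Q$ be uniform, so $h\le\Lambda$. Write $h_{\mathbf S}=\mathbb E\chi_{\mathbf S}$. By Parseval's identity, $\sum_{\mathbf S}h_{\mathbf S}^2=\|h\|^2\le\Lambda$.

Let $c(\mathbf S)$ be the number of components of $\mathbf S$. There are $2^{c(\mathbf S)}$ ways to distribute these components between an ordered pair of sets $(\mathbf S_1,\mathbf S_2)$. Each satisfies $h_{\mathbf S}=h_{\mathbf S_1}h_{\mathbf S_2}$, and the pair determines $\mathbf S$. Hence

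$$\sum_{\mathbf S}2^{c(\mathbf S)}h_{\mathbf S}^2\le\Big(\sum_{\mathbf S}h_{\mathbf S}^2\Big)^2\le\Lambda^2.$$

Take $r=\lceil2\log_2(\Lambda/\eta)\rceil=O(\log(2\Lambda/\varepsilon))$, and let $V$ be spanned by the $\chi_{\mathbf S}$ with $c(\mathbf S)\le r$. Then $\mathrm{dist}(h,V)^2\le\Lambda^22^{-r}\le\eta^2$. By Proposition 6(b), $\dim V\le k^{2r}t(\mathbf K)$. Proposition 10 now gives a test with $k^{O(r)}\Phi(\mathbf K)$ samples. ∎

### Proof of Proposition 14

For the upper bound, use the test of Canonne et al. (2018) in the algorithm following Proposition 9.

For the lower bound, we may assume $k$ is large. Take $|\mathbf K|=k-1$, and use construction (2) with $\delta=0$. Bounds (3) and (4) still hold, and $\mathrm{dep}(X,Y\mid\mathbf Z)=0$.

Reserve $j=\lceil\log_2(32/\beta^2)\rceil$ variables of $\mathbf Z$, and let $\mathbf Z'$ contain the others. Let $P^\circ$ be any distribution over $(\mathbf Z',X,Y)$. Whenever all reserved variables equal $1$, replace $(\mathbf Z',X,Y)$ by a sample from $P^\circ$.

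This changes the distribution by at most $2^{-j}\le\beta^2/32$ in total variation. By (1), the dependences in (3) and (4) remain $\Omega(k^{-2})$. Moreover,

$$\mathrm{dep}(X,Y\mid\mathbf Z)=2^{-j}\,\mathrm{dep}_{P^\circ}(X,Y\mid\mathbf Z').$$

Suppose the dependence under $P^\circ$ is either zero or at least a fixed small constant. Apply the canonicity step in the proof of Theorem 7, with $\mathbf C=\mathbf Z$ or $\mathbf C=\mathbf K$, respectively. Rows of the table for $Y$ that have probability zero can be filled arbitrarily. For complete $H$, the feature distribution is affine in $\theta$, so the perturbation also makes the distribution positive. If $c_0$ is small enough, the perturbed distributions belong to $\mathcal P(H,k,\varepsilon)$.

By continuity, a method that discovers direct causes therefore tests independence for $P^\circ$. By Canonne et al. (2018), it needs $\Omega(2^{6(s-j)/7})$ samples. Since $s=k-2$ and $2^j=O(k^2)$, this is $\Omega(2^{6k/7}/k^2)$. ∎
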